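# The exact uniform error of penalized likelihood estimators of a root density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform error, over all of $\mathbb R^d$, of the maximum penalized likelihood estimators of $f^{1/2}$ introduced by Klonias (1984). The kernel is positive definite and Lipschitz, decays at a specified polynomial rate, and may change sign. For every density, the error of the unnormalized estimator is, with high probability, at most a constant times the sum of the convolution bias and $\sigma=\{\log n/(nh^d)\}^{1/2}$. Kernels of sufficient order therefore attain the minimax rate over Hölder classes of roots, with no condition on the tails or zeros of $f$.

We then determine the error exactly, assuming that the bias is negligible, that $f^{1/2}$ varies slowly at the scale $h$, and that its level sets obey a power law in $n$. The error divided by $\sigma$ converges in probability to the larger of a Gaussian term and a term given by a nonlinear Poisson entropy problem. For the penalties $\int (u^{(m)})^2$ on the line, and normal or Student densities, the second term is strictly larger, and the worst error occurs in the tails. The rates of convergence and the limit carry over to the normalized estimator when $f$ has a moment of order greater than $d$.

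*AMS subject classifications.* Primary 62G07, 62G20; secondary 60F10.

*Key words and phrases.* Penalized likelihood, root density, uniform convergence, law of the logarithm, large deviations.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ on $\mathbb R^d$, and write $v=f^{1/2}$. Good and Gaskins (1971) proposed to estimate $v$ by maximizing the log-likelihood less a quadratic roughness penalty. De Montricher, Tapia and Thompson (1975) settled existence and uniqueness. Klonias (1984) took as penalty the squared norm of the Hilbert space $H$ with reproducing kernel $k_h(x-y)$, where $k_h=h^{-d}k(\cdot/h)$. The solution $u_n$ of

$$\max\Big\{n^{-1}\sum_{i=1}^n\log u(X_i)^2-\|u\|_H^2:\ u\in H,\ u(X_i)>0\text{ for all }i\Big\}\tag{1.1}$$

satisfies

$$u_n(x)=n^{-1}\sum_{i=1}^n k_h(x-X_i)/u_n(X_i).\tag{1.2}$$

His normalized estimator is $\hat u_n=u_n/\|u_n\|_2$, and his Lagrange multiplier is $\lambda_n=n\|u_n\|_2^2$.

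Call a function *regular* if it is Lipschitz and $O((1+|x|)^{-2d-2})$. With $\tilde k$ denoting the Fourier transform, we assume throughout:

**(K)** $k$ is even and regular, $\int k=1$, and $\tilde k\ge0$.

This covers the Gaussian kernel and the other examples displayed by Klonias. In particular it covers $\tilde k(t)=(1+t^{2m})^{-1}$ on the line, which corresponds to the penalty $\int(u^{(m)})^2$. Products of these kernels serve in higher dimensions. We set

$$\sigma=\sigma_n(h)=\{\log n/(nh^d)\}^{1/2},\qquad b(h)=\|k_h*v-v\|_\infty .$$

Theorem 4.1 of Klonias (1984) bounds $|\lambda_n/n-1|$ and the $L_2$ and uniform errors of $\hat u_n$ for $d=1$. It assumes a moment of order greater than one, $v\in H$, and $v^{(s+2)}\in L_2$, where $s$ is the number of vanishing even moments of $k$. Even when all moments of $f$ are finite, its uniform rate is at best $n^{-(2s+1)/(4s+6)}$.

For the first-derivative penalty, Eggermont and LaRiccia (1999) obtained optimal $L_1$ rates and Hellinger bounds, together with a pointwise comparison with a kernel estimator. Kozdoba, Perets and Mannor (2023) proved $L_2$ consistency in every dimension for compactly supported densities. For penalties on $\log f$, see Silverman (1982).

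When $k$ is Gaussian, (1.2) is also the equation of symmetric Sinkhorn scaling, and the closest recent results come from that literature. Wormell and Reich (2021) give uniform error bounds on a torus, and Landa and Cheng (2023) do so on a compact manifold. Mordant (2024) linearizes the equation and proves a pointwise central limit theorem. These three papers assume that $f$ is bounded away from zero on a compact domain.

We improve the uniform part of Klonias's theorem, and with it the bound on $\lambda_n$. The $L_2$ part is not considered here. Theorem 4.1 below gives the rate $b(h)+\sigma$ for every kernel satisfying (K). Under his assumptions on $f$, and for such kernels with the moments he uses, the resulting almost sure rate is $(\log n/n)^{(2s+3)/(4s+8)}$. For $s=0$ the exponent rises from $1/6$ to $3/8$.

Our main result, Theorem 4.2, identifies the limit of $\|u_n-v\|_\infty/\sigma$ under three further conditions on $v$ and $h$. Linearizing (1.2) suggests a Gaussian constant, as in the law of the logarithm of Stute (1982). That constant can be wrong. Where $nh^df$ is of order $\log n$, the equation remains nonlinear in the limit, and this region may dominate. The Poisson entropy that governs it is familiar from the work of Deheuvels and Mason (1992) on empirical increments. Tail effects for weighted linear estimators were studied by Giné, Koltchinskii and Zinn (2004).

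Section 2 rescales the problem and defines the constants. Section 3 contains the stability and probability estimates, and Section 4 the theorems. Section 5 gives examples and a data based bandwidth.

## 2. On the existence and rescaling of the estimators

The space $H$ contains all Schwartz functions with spectrum in a small enough ball, and some of these are positive at every $X_i$. The objective in (1.1) is strictly concave. It tends to $-\infty$ as $\|u\|_H\to\infty$, and also, on bounded sets, as some $u(X_i)\downarrow0$. Hence it has a unique maximizer, and differentiation gives (1.2), as in Klonias (1984, Proposition 2.1). The inner product of (1.2) with $u_n$ gives $\|u_n\|_H=1$.

Let $n\ge3$ and $L=\log n$. Put

$$Y_i=X_i/h,\quad \nu=L^{-1}\sum_i\delta_{Y_i},\quad U(y)=u_n(hy)/\sigma,\quad V(y)=v(hy)/\sigma,\quad \alpha=\nu/U.\tag{2.1}$$

Then $E\nu=V^2dy$, and (1.2) becomes $U=k*\alpha$.

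Let $Q_j=j+[0,1)^d$ for $j\in\mathbb Z^d$. For a locally finite signed measure $\gamma$, set $[\gamma]_\infty=\sup_j|\gamma|(Q_j)$. We often use the following consequence of (K). If $[\gamma_n]_\infty$ is bounded, then a subsequence converges vaguely to some $\gamma$, and along it $k*\gamma_n\to k*\gamma$ locally uniformly.

We call $(\alpha,U,\nu)$ a *solution* if $\alpha$ and $\nu$ are nonnegative measures and

$$[\alpha]_\infty<\infty,\qquad U=k*\alpha,\qquad \nu=U\alpha .$$

Thus (2.1) is a solution. In any solution $U\ge0$ on $\operatorname{supp}\alpha$. However, $U$ may be negative elsewhere, and $\alpha$ may charge $\{U=0\}$.

For $g\ge0$ let $I(g)=\int\Phi(g)\,dy$, where $\Phi(z)=z\log z-z+1$. Define

$$\Gamma^2=\sup\Big\{\frac{(U(0)-1)^2}{I(g)}:\ (\alpha,U,g\,dy)\text{ is a solution},\ 0<I(g)<\infty\Big\}.\tag{2.2}$$

By Wiener's lemma there is $G\in L_1$ with $\tilde G=\tilde k/(1+\tilde k)$. The function $G=k-G*k$ is even, bounded and continuous. Moreover $\int G=1/2$, and $\delta_0-G$ is the convolution inverse of $\delta_0+k$. The Gaussian constant is

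$$\Gamma_0=2^{1/2}\|G\|_2 .$$

Both constants depend on $k$ alone.

**PROPOSITION 2.1.** *We have $\Gamma\ge\Gamma_0$. The inequality is strict if $d=1$ and $\tilde k(t)=(1+t^{2m})^{-1}$ for an integer $m\ge1$.*

PROOF. Let $G_2=G*G$. For small $|s|$, the measure $\alpha=\{1+s(G-G_2)\}dy$ gives a solution with

$$U=1+sG_2,\qquad g=1+sG+s^2G_2(G-G_2).$$

Here $U(0)-1=s\|G\|_2^2$, and

$$I(g)=\tfrac12s^2\|G\|_2^2+s^3J+O(s^4),\qquad J=\int\{GG_2(G-G_2)-G^3/6\}.$$

Letting $s\to0$ gives $\Gamma\ge\Gamma_0$. If $J\ne0$, a small $s$ of the opposite sign gives strict inequality.

For the stated kernels, $2G$ is a dilate of $k$ with integral one. Substitution shows that $J$ is a positive multiple of $\int k^3-3\int kD^2$, where $D=k-k*k$. If $m=1$, then $k=e^{-|x|}/2$ and $D=(1-|x|)k/2$, and this quantity equals $7/144$.

If $m\ge2$, then $\int\tilde k\le8/3$, and $\tilde D=\tilde k(1-\tilde k)=-t\tilde k'/(2m)$ lies in $[0,1/4]$. Hence $\int\tilde D^2\le\frac1{16}\int\tilde k$, and

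$$4\pi^2\cdot3\int kD^2\le3\int\tilde k\int\tilde D^2\le4/3 .$$

On the other hand, $4\pi^2\int k^3=\iint\tilde k(s)\tilde k(t)\tilde k(s+t)\,ds\,dt$. On the hexagon $|s|,|t|,|s+t|\le1$ the integrand is at least $1-s^4-t^4-(s+t)^4$, whose integral there is $8/5$. Thus $J>0$. □

## 3. Preliminary lemmas

Lemma 3.1 of Klonias (1984) uses the monotonicity of $u\mapsto1/u$ to bound the error in the norm of $H$. We localize that argument with slowly varying weights, in the spirit of Combes and Thomas (1973). Multiplication by a weight need not preserve $H$, so we work with the measure $\alpha$ instead of the function $U$.

For $R\ge1$, an *$R$-weight* is a positive function $\omega$ such that $\omega(x)\le\omega(y)(1+|x-y|/R)^d$ for all $x,y$. Set

$$[\gamma]_\omega^2=\sum_j\omega(j)^2|\gamma|(Q_j)^2,\qquad B(\gamma)=\iint k(x-y)\,d\gamma(x)\,d\gamma(y).$$

We write $[\gamma]$ when $\omega\equiv1$, and $\gamma^-$ for the negative part of $\gamma$.

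**LEMMA 3.1.** *There are a constant $C$ and numbers $\varepsilon_R\to0$ as $R\to\infty$, depending only on $k$, with the following property. If $\omega$ is an $R$-weight and $[\gamma]_\omega<\infty$, then $B(\omega\gamma)\ge0$ and*

$$[\gamma]_\omega^2\le CB(\omega\gamma)+C[\gamma^-]_\omega^2,\tag{3.1}$$

$$B(\omega\gamma)\le\int\omega^2(k*\gamma)\,d\gamma+\varepsilon_R[\gamma]_\omega^2.\tag{3.2}$$

PROOF. All the integrals converge absolutely, by (K) and Young's inequality on $\mathbb Z^d$.

Choose a Schwartz function $\psi\ge0$ with $\psi\ge1$ on $[-1,1]^d$ and with $\tilde\psi$ supported in $\{\tilde k\ge1/2\}$. The square of a suitable, widely dilated band-limited function will do. For compactly supported $\mu$, Plancherel's theorem gives

$$\|\psi*\mu\|_2^2\le2\|\psi\|_1^2B(\mu).$$

By truncation this holds whenever $[\mu]<\infty$. Now $|\mu|(Q_j)\le\psi*|\mu|$ on $Q_j$, and $|\mu|=\mu+2\mu^-$. Therefore

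$$[\mu]\le\|\psi*\mu\|_2+2\|\psi*\mu^-\|_2\le CB(\mu)^{1/2}+C[\mu^-].$$

Take $\mu=\omega\gamma$. Since $\omega$ varies by a bounded factor on each cube, (3.1) follows.

By symmetry,

$$B(\omega\gamma)-\int\omega^2(k*\gamma)\,d\gamma=-\tfrac12\iint\{\omega(x)-\omega(y)\}^2k(x-y)\,d\gamma(x)\,d\gamma(y).$$

Also $\{\omega(x)-\omega(y)\}^2\le\omega(x)\omega(y)\{(1+|x-y|/R)^d-1\}$. Young's inequality gives (3.2) with

$$\varepsilon_R=C\sum_j(1+|j|)^{-2d-2}\big\{(1+(|j|+\sqrt d)/R)^d-1\big\},$$

which tends to zero by dominated convergence. □

**LEMMA 3.2.** *Let $(\alpha,U,\nu)$ be a solution. Let $w\ge1$ be a Borel function with $\int_{Q_j}w^{-2}d\nu\le M$ for all $j$. Then*

$$[\alpha-\nu/w]_\infty+\|U-w\|_\infty\le C(k,M)\,\|k*(\nu/w)-w\|_\infty .$$

PROOF. Put $\gamma=\alpha-\nu/w$, $r=k*(\nu/w)-w$ and $\Delta=U-w=k*\gamma+r$. We may assume that $r$ is bounded. Since $\gamma=-\Delta\alpha/w$, the measure $-\Delta\gamma$ is nonnegative. The measure $\gamma^-$ is carried by $\{U>w\}$, where $\alpha/w\le\nu/w^2$. The Cauchy–Schwarz inequality therefore gives

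$$\gamma^-(Q_j)^2\le M\int_{Q_j}(-\Delta)\,d\gamma .$$

Fix $i\in\mathbb Z^d$ and take $\omega(x)=(1+|x-i|/R)^{-d}$. Then $\sum_j\omega(j)^2\le CR^d$, so $[\gamma]_\omega<\infty$. With $\mathcal E=-\int\omega^2\Delta\,d\gamma\ge0$, Lemma 3.1 yields

$$[\gamma]_\omega^2\le C(1+M)\{B(\omega\gamma)+\mathcal E\}$$

and

$$B(\omega\gamma)+\mathcal E\le-\int\omega^2r\,d\gamma+\varepsilon_R[\gamma]_\omega^2\le CR^{d/2}\|r\|_\infty[\gamma]_\omega+\varepsilon_R[\gamma]_\omega^2 .$$

Choose $R=R(k,M)$ large enough to absorb the last term. Then $|\gamma|(Q_i)\le[\gamma]_\omega\le C(k,M)\|r\|_\infty$ for every $i$. Finally, $\|\Delta\|_\infty\le C[\gamma]_\infty+\|r\|_\infty$. □

**LEMMA 3.3.** *There are $R_0$ and $C$, depending only on $k$, such that*

$$\int\omega^2U^2dy\le C\int\omega^2d\nu$$

*for every solution and every $R_0$-weight with $[\alpha]_\omega<\infty$.*

PROOF. Lemma 3.1 with $\gamma=\alpha$ gives $[\alpha]_\omega^2\le C\int\omega^2d\nu$ when $R_0$ is large. Young's inequality gives $\|\omega U\|_2\le C[\alpha]_\omega$. □

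When $k$ changes sign, the measure $\nu$ carries no information about the mass of $\alpha$ on $\{U=0\}$. The next lemma gives the form of uniqueness that we need.

**LEMMA 3.4.** *Let $(\alpha,U,\nu)$ and $(\alpha',U',\nu)$ be solutions with $\nu=g\,dy$ and $I(g)<\infty$. If $U\ge0$ on $\operatorname{supp}\alpha'$ and $U'\ge0$ on $\operatorname{supp}\alpha$, then $U=U'$.*

PROOF. Since $I(g)<\infty$, the translates $g(z+\cdot)$ tend to $1$ locally in $L_1$ as $|z|\to\infty$. Any limit of the corresponding translates of $(\alpha,U,\nu)$ is thus a solution whose third component is $dy$. By Lemma 3.2 with $w=1$, its second component is $1$. Hence $U(z)\to1$ as $|z|\to\infty$.

Put $\gamma=\alpha'-\alpha$ and $\Delta=U'-U=k*\gamma$. The measure

$$-\Delta\gamma=U\alpha'+U'\alpha-2\nu$$

is nonnegative. Indeed, on $\{U>0,U'>0\}$ it equals $(U/U'+U'/U-2)\nu$. Off this set $\nu$ vanishes, and the hypothesis applies.

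On all but finitely many cubes $U\ge1/2$. There $\gamma=-\Delta\alpha'/U$, so

$$|\gamma|(Q_j)^2\le2\alpha'(Q_j)\int_{Q_j}(-\Delta)\,d\gamma .$$

Take $\omega=(1+|x|/R)^{-d}$ and $\mathcal E=-\int\omega^2\Delta\,d\gamma$. Then $[\gamma]_\omega^2\le C(\mathcal E+1)$, with $C$ independent of $R$. By (3.2),

$$B(\omega\gamma)+\mathcal E\le C\varepsilon_R(\mathcal E+1),$$

so $B(\omega\gamma)\to0$ as $R\to\infty$. The Cauchy–Schwarz inequality for $B$ gives $|k*(\omega\gamma)|^2\le k(0)B(\omega\gamma)$. Since $k*(\omega\gamma)\to\Delta$ pointwise, $\Delta=0$. □

We return to the sample quantities (2.1), and define

$$W=V+1,\qquad \xi=(\nu-V^2dy)/W .$$

For a bounded Borel function $\chi\in L_2$, Bernstein's inequality and $V\le W$ give

$$P\Big(\Big|\int\chi\,d\xi\Big|>t\Big)\le2\exp\Big\{-\frac{Lt^2}{2\|\chi\|_2^2+\frac43t\|\chi/W\|_\infty}\Big\}.\tag{3.3}$$

Write $N(\phi)=\max(\|\phi\|_2,\|\phi\|_\infty)$.

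**LEMMA 3.5.** *For $q\ge1$ there is $z=z(q,d)$ with the following property. For each regular $\phi$ there is $C_\phi$ such that, for all $f$, $h$ and $n\ge3$, with probability at least $1-n^{-q}$,*

$$\sup_j\int_{Q_j}W^{-2}d\nu\le1+z,\qquad \|\phi*\xi\|_\infty\le zN(\phi)+C_\phi/L .$$

PROOF. Let $p_j=P(Y_1\in Q_j)$. Call $Q_j$ heavy if $p_j\ge n^{-q-2}$, and light otherwise. The probability that some light cube contains two observations is at most $\binom n2n^{-q-2}\le n^{-q}/2$. Outside this event, every light cube has $\nu(Q_j)\le1/L$ and $|\xi|(Q_j)\le2/L$. The light cubes then satisfy the first assertion, and together they contribute at most $C_\phi/L$ to $\phi*\xi$.

Let $\xi'$ be the restriction of $\xi$ to the union $S$ of the heavy cubes, of which there are at most $n^{q+2}$. Its total variation is at most $2n/L$. Hence $\phi*\xi'$ has Lipschitz constant at most $C_\phi n/L$, and its modulus is at most $C_\phi/L$ at distance $n$ or more from $S$. It therefore suffices to bound $\phi*\xi'$ at the points $y\in n^{-1}\mathbb Z^d$ within distance $n+\sqrt d$ of $S$.

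At each such point apply (3.3) with $\chi=1_S\phi(y-\cdot)$ and $t=zN(\phi)$. For each heavy cube apply it with $\chi=1_{Q_j}/W$ and $t=z$. For $z\ge3$, each failure probability is at most $2n^{-z/2}$. There are at most $n^{c(q,d)}$ events, so a large $z$ completes the proof. □

## 4. On the uniform consistency of the estimators

We first obtain the order of the error, and then its exact size.

**THEOREM 4.1.** *Assume (K).*

(i) *For each $q\ge1$ there is $C=C(k,q)$ such that, for every density $f$, every $h>0$ and every $n\ge3$,*

$$P\big(\|u_n-v\|_\infty>C\{b(h)+\sigma\}\big)\le n^{-q},\qquad \big(E\|u_n-v\|_\infty^q\big)^{1/q}\le C\{b(h)+\sigma\}.$$

(ii) *Suppose that $E|X_1|^\tau<\infty$ for some $\tau>d$, that $h=h_n\le1$, and that $b(h)+\sigma\to0$. Then, almost surely,*

$$|\lambda_n/n-1|+\|\hat u_n-v\|_\infty+\|\hat u_n^2-f\|_\infty=O\{b(h)+\sigma\}.$$

PROOF. We may assume that $b(h)<\infty$. Since $V^2/W=V-1+1/W$,

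$$r:=k*(\nu/W)-W=k*\xi+(k*V-V)+k*(1/W)-2.\tag{4.1}$$

On the event of Lemma 3.5 for $\phi=k$, we have $\|r\|_\infty\le C+b(h)/\sigma$. Put $\gamma=\alpha-\nu/W$. Lemma 3.2 gives

$$U-W=k*\gamma+r,\qquad[\gamma]_\infty+\|U-W\|_\infty\le C\{1+b(h)/\sigma\}.\tag{4.2}$$

This proves the probability bound. For every sample,

$$\|u_n\|_\infty\le k_h(0)^{1/2},\qquad \|v\|_\infty\le\|k_h\|_2+b(h).$$

The error thus never exceeds $Cn^{1/2}\sigma+b(h)$, and the moment bound follows.

For (ii) we may take $\tau\le2d$. Lemma 3.3 with $\omega(y)=(1+h|y|/R_0)^{\tau/2}$ gives, for every sample and every $h\le1$,

$$\int(1+|x|)^\tau u_n^2\,dx\le Cn^{-1}\sum_i(1+|X_i|)^\tau .\tag{4.3}$$

Since $\tau>d$, the Cauchy–Schwarz inequality and the strong law show that $\|u_n\|_1=O(1)$ almost surely. Similarly $\|v\|_1<\infty$. Now

$$\lambda_n/n-1=\int(u_n-v)(u_n+v),\tag{4.4}$$

which is therefore $O(\|u_n-v\|_\infty)$. Part (i) with $q=2$, the Borel–Cantelli lemma and the boundedness of $v$ complete the proof. □

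For $\beta,\Lambda>0$, put $p=\lceil\beta\rceil-1$. Let $\Sigma(\beta,\Lambda)$ be the class of densities for which $v\in C^p$ and the derivatives of $v$ of order $p$ are $(\beta-p)$-Hölder with constant $\Lambda$. We say that $k$ has *order* $\beta$ if $\int|x|^\beta|k|<\infty$ and its moments of degrees $1,\dots,p$ vanish. Every kernel satisfying (K) has order 2.

**COROLLARY 4.1.** *Let $k$ satisfy (K) and have order $\beta$, and let $h\asymp(\log n/n)^{1/(2\beta+d)}$. Then*

$$\sup_{f\in\Sigma(\beta,\Lambda)}E\|u_n-v\|_\infty=O\{(\log n/n)^{\beta/(2\beta+d)}\},$$

*and this is the minimax order. For each $f$ in the class the rate also holds almost surely. It holds almost surely for $\hat u_n$ if $f$ has a moment of order greater than $d$.*

PROOF. Taylor's formula gives $b(h)\le C\Lambda h^\beta$, so Theorem 4.1 gives the upper bounds.

The lower bound is the usual one. Choose a smooth root density $v_0$ that is a positive constant on some cube, dilated so that its Hölder constant is at most $\Lambda/2$. In that cube place a number of order $h^{-d}$ of disjointly supported perturbations

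$$f_j=v_0^2+\epsilon h^\beta\psi((\cdot-x_j)/h),$$

where $\psi\ne0$ is smooth, has compact support and integrates to zero. For small $\epsilon$ these densities belong to the class, and their roots are $c\epsilon h^\beta$ apart. Their $n$-sample Kullback–Leibler divergences from $v_0^2$ are $O(\epsilon^2\log n)$. Fano's inequality applies when $\epsilon$ is small; see Tsybakov (2009, Chapter 2). □

For $d=1$, the conditions $v,v^{(s+2)}\in L_2$ imply Hölder smoothness $\beta=s+3/2$. This gives the comparison made in the Introduction.

For the exact law, let $h=h_n\to0$ and $\sigma\to0$, and assume the following.

**A₁:** $b(h)=o(\sigma)$.

**A₂:** $\displaystyle\sup_x\sup_{|y|\le h}\frac{|v(x+y)-v(x)|}{v(x)+\sigma}\to0$.

**A₃:** There are $0<\kappa_0\le\kappa_1$ such that, for all $0<a<a'<\infty$,

$$\operatorname{Leb}\{a\sigma\le v\le a'\sigma\}=h^dn^{\kappa_0+o(1)},\qquad \operatorname{Leb}\{v\ge\sigma\}=h^dn^{\kappa_1+o(1)}.$$

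These conditions are checked for some standard densities in Section 5.

**THEOREM 4.2.** *Under (K), the constant $\Gamma$ is finite. If also $h\to0$, $\sigma\to0$ and A₁–A₃ hold, then:*

(i) *In probability,*

$$\Big(\frac{nh^d}{\log n}\Big)^{1/2}\|u_n-v\|_\infty\longrightarrow\max\big(\Gamma\sqrt{\kappa_0},\ \Gamma_0\sqrt{\kappa_1}\big).$$

(ii) *For every sequence $\Theta_n\to\infty$,*

$$\sup_{v\ge\Theta_n\sigma}|u_n-v|\le\sigma\{\Gamma_0\sqrt{\kappa_1}+o_P(1)\},\qquad \sup_{v\le\sigma/\Theta_n}|u_n-v|=o_P(\sigma).$$

(iii) *If $E|X_1|^\tau<\infty$ for some $\tau>d$, then $\lambda_n/n-1=o_P(\sigma)$, and (i) and (ii) hold for $\hat u_n$.*

PROOF. By A₂, $W(y+y')/W(y)\to1$ uniformly in $y$ and in bounded $y'$. With A₃, it follows that $n^{\kappa_0+o(1)}$ lattice points have $a\le V(j)\le a'$, and that $n^{\kappa_1+o(1)}$ have $V(j)\ge1$.

Fix a countable family $\mathcal C$ of smooth functions of compact support with the following property: every continuous function of compact support is a uniform limit of members of $\mathcal C$ supported in a common compact set. Members of $\mathcal C$ then approximate $k$ in the norm $\sum_j\sup_{Q_j}|\cdot|$, which dominates $N$.

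*Step 1: events of high probability.* For each $\varphi\in\mathcal C$ and rational $\epsilon\in(0,1)$, the following events have probability tending to one.

(a) The conclusions of Lemma 3.5, with $q=1$, hold for $k$, $\varphi$, $k-\varphi$ and the first derivatives of $\varphi$. In particular (4.2) holds.

(b) For all $j$ with $\epsilon\le V(j)\le1/\epsilon$, writing $\varphi_j=\varphi(\cdot-j)$,

$$\int\varphi_j\,d\nu-\int(e^{\varphi_j}-1)V^2\le\kappa_0+\epsilon .$$

(c) Every cube with $\int_{Q_j}V^2\le\eta:=\epsilon e^{-1-1/\epsilon}$ has $\nu(Q_j)<\epsilon$.

(d) For a suitable constant $\Theta=\Theta(\epsilon)$, $\ \sup_{V\ge\Theta}|G*\xi|\le\Gamma_0\sqrt{\kappa_1}+\epsilon$.

For (b), use $E\exp(L\int\varphi_jd\nu)\le\exp\{L\int(e^{\varphi_j}-1)V^2\}$, Markov's inequality and a union bound.

For (c), put $s=\lceil\epsilon L\rceil$. The cubes concerned have $np_j\le\eta L$. Summing over them, the failure probability is at most

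$$\sum_j(np_j)^s/s!\le n(\eta L)^{s-1}/s!\le1/(\eta L).$$

For (d), let $G^R=G1_{\{|x|\le R\}}$ and $\phi=\varphi-G^R*\varphi$. Then

$$G-\phi=(k-\varphi)-G^R*(k-\varphi)-(G-G^R)*k .$$

Take $R$ large and $\varphi$ close to $k$. By (a), for each $\delta>0$ we obtain a smooth $\phi$ of compact support with

$$\|G-\phi\|_2\le\delta,\qquad P\big(\|(G-\phi)*\xi\|_\infty\le\delta\big)\to1.\tag{4.5}$$

By Lemma 3.5, $\phi*\xi$ has a bounded Lipschitz constant with probability tending to one. Cover $\{V\ge\Theta\}$ by at most $n^{\kappa_1+o(1)}$ balls of small fixed radius, centered in that set. At each center $y$, we have $\|\phi(y-\cdot)/W\|_\infty\le2\|\phi\|_\infty/\Theta$ for large $n$. For large $\Theta$, (3.3) and a union bound then give

$$\sup_{V\ge\Theta}|\phi*\xi|\le\sqrt{2\kappa_1}\|\phi\|_2+\delta$$

with probability tending to one. This proves (d).

These events form a countable list. Every subsequence of $n$ therefore has a further subsequence along which, almost surely, each of them eventually holds. It is enough to argue along such a subsequence, for a fixed sample path. The same applies if countably many further events are added to the list.

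*Step 2: local limits.* Take any lattice points $j_n$, and translate all functions and measures so that $j_n$ becomes the origin. Passing to a subsequence, assume that $\theta_n=V(0)\to\theta\in[0,\infty]$ and that $\gamma\to\gamma_\infty$ vaguely. By (4.2), $k*\gamma\to k*\gamma_\infty$ locally uniformly.

Suppose first that $\theta<\infty$. Then $V\to\theta$ locally uniformly. By (a), we may assume that $\nu\to\nu_\infty$ vaguely, with $[\nu_\infty]_\infty<\infty$. Thus

$$\xi\to\xi_\infty=\frac{\nu_\infty-\theta^2dy}{\theta+1},\qquad \alpha\to\alpha_\infty=\frac{\nu_\infty}{\theta+1}+\gamma_\infty .$$

For $\varphi\in\mathcal C$ we have $\varphi*\xi\to\varphi*\xi_\infty$ locally uniformly. Also, by (a),

$$\limsup\|(k-\varphi)*\xi\|_\infty\le zN(k-\varphi).\tag{4.6}$$

Hence $k*\xi\to k*\xi_\infty$ locally uniformly. By (4.1), (4.2) and A₁, $U$ converges locally uniformly to

$$U_\infty=k*\gamma_\infty+k*\xi_\infty+\theta^2/(\theta+1)=k*\alpha_\infty .$$

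Passing to the limit in $\nu=U\alpha$ shows that $(\alpha_\infty,U_\infty,\nu_\infty)$ is a solution.

Suppose next that $\theta=\infty$. The bound (4.6) still holds, and for each $\varphi$ the functions $\varphi*\xi$ are uniformly bounded and uniformly Lipschitz. So we may assume that $k*\xi\to Z$ boundedly and locally uniformly, with $Z$ continuous. By (4.1) and (4.2), $\Delta=U-W$ converges in the same way to

$$\Delta_\infty=k*\gamma_\infty+Z-2 .$$

By (a), the nonnegative measures

$$\frac{\nu}{\theta_nW}=\frac{V^2}{\theta_nW}\,dy+\frac{\xi}{\theta_n}$$

are locally bounded and converge vaguely to Lebesgue measure. Moreover $U/\theta_n\to1$ locally uniformly. Since $\gamma=-\Delta\nu/(UW)$, we get $\gamma_\infty=-\Delta_\infty dy$. Consequently $\Delta_\infty+k*\Delta_\infty=Z-2$, that is, $\Delta_\infty=Z-G*Z-1$. As $G*\xi=k*\xi-G*(k*\xi)\to Z-G*Z$, we conclude that

$$U-V-G*\xi\to0\quad\text{locally uniformly.}\tag{4.7}$$

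*Step 3: upper bounds.* If $\theta=0$, then $\nu_\infty=0$ by (c). Lemma 3.3 with $\omega=(1+|x|/R_0)^{-d}$ gives $U_\infty=0$.

If $0<\theta<\infty$, then (b) gives

$$\int\varphi\,d\nu_\infty-\theta^2\int(e^\varphi-1)\,dy\le\kappa_0$$

for $\varphi\in\mathcal C$. By approximation this holds for all bounded Borel $\varphi$ of compact support. Large multiples of indicators of Lebesgue null sets show that $\nu_\infty=\theta^2g\,dy$ for some $g\ge0$. Truncations of $\log g$ and monotone convergence then give $\theta^2I(g)\le\kappa_0$.

The triple $(\alpha_\infty/\theta,U_\infty/\theta,g\,dy)$ and all its translates are solutions. Hence, by (2.2),

$$\|U_\infty-\theta\|_\infty\le\Gamma\sqrt{\kappa_0}.$$

If $I(g)=0$, use instead Lemma 3.2 with $w=1$, which gives $U_\infty=\theta$.

If $\theta=\infty$, then (4.7) and (d) bound the limiting error by $\Gamma_0\sqrt{\kappa_1}$.

Choose $Q_{j_n}$ to contain a point where the supremum in question is nearly attained. The three cases give the upper bound in (i), and both assertions in (ii). In the same way (4.7) gives, for every $\Theta_n\to\infty$,

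$$\sup_{V\ge\Theta_n}|U-V-G*\xi|=o_P(1).\tag{4.8}$$

*Step 4: lower bounds.* We use a standard Poissonization argument. Fix $\ell$, and consider a set of $n^{\kappa+o(1)}$ lattice points $j$. For each, let $A_j$ be an event determined by the observations in $j+[-\ell,\ell)^d$. Suppose that each $A_j$ has probability at least $n^{-\kappa'}$, where $\kappa'<\kappa$, when $L\nu$ is replaced by a Poisson process of intensity $LV^2$. We claim that, for the actual sample, some $A_j$ occurs with probability tending to one.

To see this, keep a fixed fraction of the boxes, so that they are disjoint and their union has probability $\rho\le1/2$ under the law of $Y_1$. In the Poisson model the retained events are independent, so the probability that none occurs tends to zero. Conditioning on a total of $n$ points multiplies this probability by at most

$$\max_iP\{\mathrm{Poi}(n(1-\rho))=i\}\big/P\{\mathrm{Poi}(n)=n\}=O(1).$$

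This proves the claim.

Now fix a solution $(\alpha^*,U^*,g\,dy)$ with $0<I(g)<\infty$, and fix $\theta>0$ with $\theta^2I(g)<\kappa_0$. For an integer $\ell$, partition $[-\ell,\ell)^d$ into cubes $T$ of side $1/\ell$. Let $A_j$ be the event that each $j+T$ contains

$$\Big\lfloor L\theta^2\int_Tg\Big\rfloor+1\ \text{ observations if }\alpha^*(T)>0,\qquad\text{and none otherwise.}$$

The extra observation will keep $U$ nonnegative on $\operatorname{supp}\alpha^*$ in the limit.

Put $m_T=\int_{j+T}V^2$. By Stirling's formula, the Poisson probability of $A_j$ is $n^{-c_j+o(1)}$, uniformly for $V(j)$ near $\theta$, where

$$c_j=\sum_Tm_T\,\Phi\Big(\frac{\theta^2\int_Tg}{m_T}\Big).$$

If every $m_T$ equalled $\theta^2\ell^{-d}$, Jensen's inequality would give $c_j\le\theta^2I(g)$. By A₂ and continuity, there is $\delta_\ell\in(0,1/\ell)$ such that $c_j$ is eventually bounded by a constant less than $\kappa_0$ whenever $|V(j)-\theta|\le\delta_\ell$. Hence, for each $\ell$, one of these events occurs with probability tending to one.

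Add these statements to the list in Step 1. Along the resulting subsequence we can choose $\ell_n\to\infty$ with $\ell_n^d=o(L)$, and points $j_n$ at which the corresponding events occur. After translation, $V\to\theta$ and $\nu\to\theta^2g\,dy$. Let $(\alpha_\infty,U_\infty,\theta^2g\,dy)$ be any limit furnished by Step 2.

Every observation in the box lies within $\sqrt d/\ell_n$ of $\operatorname{supp}\alpha^*$. Thus $\operatorname{supp}\alpha_\infty\subset\operatorname{supp}\alpha^*$, and on the latter set $U^*\ge0$. Conversely, each point of $\operatorname{supp}\alpha^*$ is a limit of observations, at which $U>0$. Thus $U_\infty\ge0$ on $\operatorname{supp}\alpha^*$. Lemma 3.4 now gives $U_\infty=\theta U^*$, whence

$$\liminf\|U-V\|_\infty\ge\theta|U^*(0)-1| .$$

Let $\theta^2\uparrow\kappa_0/I(g)$, and take a maximizing sequence in (2.2). This gives the lower bound $\Gamma\sqrt{\kappa_0}$.

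For every kernel satisfying (K), conditions A₁–A₃ hold for the normal density with $h=n^{-1/(d+4)}$; see Section 5. The bound just proved and Theorem 4.1 therefore imply $\Gamma<\infty$.

If $\kappa_1=\kappa_0$, Proposition 2.1 completes the proof of (i). Suppose that $\kappa_1>\kappa_0$. Then, for some $\Theta_n\to\infty$, there are $n^{\kappa_1+o(1)}$ lattice points with $V(j)\ge\Theta_n$. Take $\phi$ as in (4.5), and put $\chi=\phi(j-\cdot)/W$. In the Poisson model, for each real $s$ and uniformly over these $j$,

$$L^{-1}\log Ee^{sL\,\phi*\xi(j)}=\int(e^{s\chi}-1-s\chi)V^2\to s^2\|\phi\|_2^2/2 .$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), for $t>0$ the event $\{\phi*\xi(j)>t\}$ has probability $n^{-t^2/(2\|\phi\|_2^2)+o(1)}$. This is uniform in $j$, because the theorem applies to every sequence of such points. So one of these events occurs, with probability tending to one, whenever $t<\sqrt{2\kappa_1}\|\phi\|_2$. Using (4.5) and (4.8), and letting $\delta\downarrow0$, we obtain the lower bound $\Gamma_0\sqrt{\kappa_1}$. This proves (i).

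*Step 5: normalization.* Take $\tau\le2d$, and split the integral (4.4) over the set $S_\epsilon=\{|x|\le1/\epsilon,\ v(x)\ge\epsilon^{d+1}\}$ and its complement.

We have $E|G*\xi(y)|\le\|G\|_2L^{-1/2}$ for every $y$. Thus (4.8) gives $\int_{S_\epsilon}|u_n-v|=o_P(\sigma)$, while $\|u_n+v\|_\infty=O_P(1)$.

On the complement, use $\|u_n-v\|_\infty=O_P(\sigma)$. By (4.3) and the Cauchy–Schwarz inequality,

$$\int_{S_\epsilon^c}(|u_n|+v)\le\epsilon^{(\tau-d)/2}O_P(1)+C\epsilon+C\epsilon^{-d}\|u_n-v\|_\infty ,$$

where the $O_P(1)$ term does not depend on $\epsilon$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives $\lambda_n/n-1=o_P(\sigma)$. Hence $\|\hat u_n-u_n\|_\infty=o_P(\sigma)$, which proves (iii). □

## 5. Examples and a data based bandwidth

Let $k$ have order $\beta\ge2$, and take $h=n^{-t}$ with $1/(2\beta+d)\le t<1/d$. Each density below belongs to some class $\Sigma(\beta,\Lambda)$, so A₁ holds. Condition A₂ follows from the stated gradient bound, and A₃ from the volumes of spherical shells.

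1. For the standard normal density, $|\nabla\log(v+\sigma)|=O(L^{1/2})$ and $\kappa_0=\kappa_1=dt$.
2. For $f\propto(1+|x|^2)^{-a/2}$ with $a>d$, $|\nabla\log(v+\sigma)|=O(1)$ and $\kappa_0=\kappa_1=dt+(1-dt)d/a$. Part (iii) of Theorem 4.2 applies when $a>2d$.
3. For $v\propto(1-|x|^2)_+^\beta$ and $t>1/(2\beta+d)$, $|\nabla\log(v+\sigma)|=O(\sigma^{-1/\beta})$. Here $\kappa_1=dt$ and $\kappa_0=dt-(1-dt)/(2\beta)$.

In the first two examples the limit is $\Gamma\sqrt{\kappa_0}$. For the penalties $\int(u^{(m)})^2$ on the line, Proposition 2.1 and Theorem 4.2(ii) then show that the largest error occurs where $f$ is of order $\log n/(nh)$. For instance, with $k=e^{-|x|}/2$, $h=n^{-1/5}$ and standard normal observations,

$$n^{2/5}(\log n)^{-1/2}\|\hat u_n-v\|_\infty\to\Gamma/\sqrt5\quad\text{in probability.}$$

On any fixed bounded interval the corresponding quantity is at most $\Gamma_0/\sqrt5+o_P(1)$, where $\Gamma_0=2^{-5/4}<\Gamma$. We do not have a closed form for $\Gamma$.

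The stochastic term in Theorem 4.1 does not involve $f$, so the method of Lepski (1990) applies directly. Let $C_0$ be a constant for which Theorem 4.1(i) holds with $q=2$. Write $u_{n,h}$ for the estimator with bandwidth $h$, and let $\mathcal H=\{2^{-i}:0\le i\le\log_2n\}$. Define

$$\hat h=\max\big\{h\in\mathcal H:\ \|u_{n,h}-u_{n,h'}\|_\infty\le4C_0\sigma_n(h')\text{ for all }h'\in\mathcal H,\ h'\le h\big\}.$$

**PROPOSITION 5.1.** *Assume (K). For every $\beta$ such that $k$ has order $\beta$, every $\Lambda$, and every $f\in\Sigma(\beta,\Lambda)$,*

$$\|u_{n,\hat h}-v\|_\infty=O\{(\log n/n)^{\beta/(2\beta+d)}\}\quad\text{almost surely.}$$

*The same holds after normalization if $f$ has a moment of order greater than $d$.*

PROOF. We have $b(h)\le C_1h^\beta$ for some $C_1>0$. Let $h_*$ be the largest $h\in\mathcal H$ with $C_1h^\beta\le\sigma_n(h)$. For large $n$ it exists and is of order $(\log n/n)^{1/(2\beta+d)}$.

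Since $\sum_nn^{-2}\log n<\infty$, Theorem 4.1 implies that, almost surely for all large $n$,

$$\|u_{n,h}-v\|_\infty\le2C_0\sigma_n(h)\quad\text{for all }h\in\mathcal H,\ h\le h_* .$$

Then $\hat h\ge h_*$, and so $\|u_{n,\hat h}-v\|_\infty\le6C_0\sigma_n(h_*)$. The last assertion follows from (4.3) and (4.4), which hold simultaneously for all $h\le1$. □
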